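\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}

\title{Contraction Theory on Hilbert Spaces\\ from Two Scalar Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cisneros-Velarde, Jafarpour and Bullo gave criteria for contraction,
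semi-contraction and partial contraction on Hilbert spaces. We derive these
criteria from two short lemmas about real functions of one variable, one applied
along a segment and the other along a trajectory. No operator-valued integral,
Dini derivative, variational equation or auxiliary dynamical system is needed.
Where a derivative appears, G\^ateaux differentiability suffices. The proofs work
on any real normed space, provided that, for semi- and partial contraction, the
seminorm comes from a bounded operator with a bounded right inverse. For
contraction in an inner-product norm, they reduce to a classical argument of
Demidovich.
\end{abstract}

\section{Introduction}

\paragraph*{Problem statement and motivation}
Contraction theory turns a pointwise bound on a vector field into an exponential
bound on the distance between solutions~\cite{LS}. Cisneros-Velarde, Jafarpour and
Bullo~\cite{CJB} developed it on Hilbert spaces. We take their main theorem to
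be~\cite[Theorem~3.3]{CJB}, together with its versions for
seminorms~\cite[Theorems~4.1--4.3]{CJB}. It has two parts: a one-sided Lipschitz
inequality, called the integral contractivity condition, implies contraction; and
for a continuously differentiable field, a negative bound on the operator measure
of the derivative implies that inequality. The aim of this note is a single
elementary proof of all these statements.

\paragraph*{Literature review}
The proof in~\cite{CJB} writes an increment of the field as an operator-valued
Riemann integral, and moves the operator measure inside by subadditivity and the
Moore--Osgood theorem. Partial contraction is obtained from an auxiliary dynamical
system, as in Pham and Slotine~\cite{PS}. The Banach-space criterion is taken from
Ladas and Lakshmikantham~\cite{LL} and assumes a norm bound on the derivative.

Other treatments allow general norms. For seminorms on $\R^n$,
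\cite[Theorem~13]{JCB} differentiates the flow with respect to the initial state,
proves a Coppel inequality, and again uses an auxiliary system. The contraction
estimates in~\cite{AS,DJB,SS1,SS2} rest on one-sided derivatives of the norm and a
Gr\"onwall inequality for them. Of these works, \cite[Appendix~E]{DJB} gives
one-sided Lipschitz conditions for semi- and subspace contraction on $\R^n$.
Srinivasan and Slotine~\cite{SS1,SS2} treat continuously differentiable fields on
Banach spaces, and reach invariant subspaces through a projected system.

Our ingredients are classical. Applying the scalar mean value theorem to a
quadratic pairing is Demidovich's method on $\R^n$; see~\cite{PPWN}. Pairings on
normed spaces, and their relation to the operator measure, are due to
Lumer~\cite{Lumer}. Differentiating a supporting functional in place of the norm,
and comparing a solution with its time shift, are devices found in
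Kato~\cite{Kato}. Comparing a state with its projection on an invariant subspace
appears in Arcak's work on reaction-diffusion equations~\cite{Arcak}.

\paragraph*{Contributions}
The contribution is economy of proof. First, Lemmas~\ref{lem:space}
and~\ref{lem:time} yield~\cite[Theorems~3.1 and~3.3]{CJB} as one statement on real
normed spaces. The derivative need only exist in the G\^ateaux sense, with no
continuity or norm bound. The results on time-invariant contractive systems on
Banach spaces~\cite[Theorem~3.2]{CJB} follow in a few lines.

Second, the same lemmas yield~\cite[Theorems~4.1--4.3]{CJB}, for any seminorm
defined by a bounded operator with a bounded right inverse. The two criteria that
use a derivative come from one inequality,~\eqref{eq:slice}. The invariance
assumptions on the kernel serve only to identify one term in it.

One limitation should be stated plainly. For~\cite[Theorem~3.3]{CJB} taken alone,
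our proof is shorter than the original, but it is Demidovich's argument combined
with the Cauchy--Schwarz inequality, and we do not improve on that argument. The
saving over the other treatments above lies in obtaining the Banach-space, semi-
and partial statements with so little added to it.

\paragraph*{Paper organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:contr} proves the two
lemmas and the contraction theorem, and Section~\ref{sec:semi} treats seminorms.
Section~\ref{sec:rd} revisits the reaction-diffusion example of~\cite{CJB} under
corrected hypotheses. Section~\ref{sec:concl} concludes.

\section{Preliminaries and notation}
\label{sec:prelim}

\subsection{Pairings, derivatives and operator measures}

Throughout, $\X$ is a nonzero real normed space, $B(\X)$ is its space of bounded
linear operators, and $\norm{\cdot}_{\op}$ is the operator norm. We fix a
\emph{pairing} on $\X$, that is, a real function $\inpr{v}{w}$ which is linear in
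$w$ and satisfies
\begin{equation}\label{eq:pairing}
  \inpr{v}{v}=\norm{v}^2,\qquad |\inpr{v}{w}|\le\norm{v}\,\norm{w}.
\end{equation}
On a Hilbert space, the pairing is the inner product. In general, the Hahn--Banach
theorem gives for each $v$ a linear functional $\ell_v$ of norm $\norm{v}$ with
$\ell_v(v)=\norm{v}^2$, and we may take $\inpr{v}{w}=\ell_v(w)$. Any choice will do.

A map $G:\X\to\X$ is \emph{G\^ateaux differentiable} if for every $x$ there is
$DG(x)\in B(\X)$ such that
$\frac{d}{d\lambda}G(x+\lambda v)|_{\lambda=0}=DG(x)v$ for all $v$. Every
Fr\'echet differentiable map has this property.

\begin{definition}[Operator measure]
For $A\in B(\X)$, set
\[
  \mu(A)=\lim_{h\to0^+}\frac{\norm{I+hA}_{\op}-1}{h}.
\]
\end{definition}
The limit exists because $h\mapsto\norm{I+hA}_{\op}$ is convex on $\R$.

\subsection{Dynamical systems}

For $F:\R_{\ge0}\times\X\to\X$, we study
\begin{equation}\label{eq:sys}
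  \dot x=F(t,x),
\end{equation}
and write $DF(t,x)$ for the derivative in $x$. A solution is a differentiable
curve that satisfies~\eqref{eq:sys} at every time. As in~\cite{CJB}, we assume
that each initial condition $x(t_0)=x_0$, $t_0\ge0$, has at least one solution on
$[t_0,\infty)$. A set is \emph{positively invariant} if no solution leaves it once
it is inside.

A \emph{rate} is a continuous function $c:\R_{\ge0}\to\R$. The system is
\emph{contractive with rate $c$} if any two solutions on $[t_0,\infty)$ satisfy
\begin{equation}\label{eq:contr}
  \norm{x(t)-y(t)}\le e^{-\int_{t_0}^t c(s)\,ds}\,\norm{x(t_0)-y(t_0)},
  \qquad t\ge t_0 .
\end{equation}
Rates are positive in~\cite{CJB}. We assume a sign only where stated.

\section{Contraction on Banach and Hilbert spaces}
\label{sec:contr}

\begin{lemma}[Along a segment]\label{lem:space}
Let $G:\X\to\X$ be G\^ateaux differentiable, with $\mu(DG(z))\le b$ for all $z$.
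Then
\[
  \inpr{v}{G(y+v)-G(y)}\le b\norm{v}^2\qquad\text{for all }y,v\in\X .
\]
\end{lemma}

\begin{proof}
Apply the mean value theorem to the real function
$\lambda\mapsto\inpr{v}{G(y+\lambda v)}$ on $[0,1]$. The left side equals
$\inpr{v}{Av}$, where $A=DG(y+\theta v)$ for some $\theta\in(0,1)$. For $h>0$,
\eqref{eq:pairing} gives
\[
  \inpr{v}{Av}=\frac{\inpr{v}{(I+hA)v}-\norm{v}^2}{h}
  \le\frac{\norm{I+hA}_{\op}-1}{h}\,\norm{v}^2 .
\]
Now let $h\to0^+$.
\end{proof}

\begin{lemma}[Along a trajectory]\label{lem:time}
Let $u:[t_0,t_1]\to\X$ be differentiable and let $c$ be a rate. If
$\inpr{u(t)}{\dot u(t)}\le-c(t)\norm{u(t)}^2$ for all $t$, then
$\norm{u(t_1)}\le e^{-\int_{t_0}^{t_1}c(s)\,ds}\norm{u(t_0)}$.
\end{lemma}

\begin{proof}
Put $E(t)=e^{\int_{t_0}^tc(s)\,ds}$ and $w=E\norm{u}$. We must show that
$w(t_1)\le w(t_0)$. If the pairing is an inner product, then
$\frac{d}{dt}w^2=2E^2\big(c\norm{u}^2+\inpr{u}{\dot u}\big)\le0$, and we are done.

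For a general pairing, suppose that $k=(w(t_1)-w(t_0))/(t_1-t_0)>0$. The
continuous function $w(t)-kt$ has equal values at the endpoints, so it attains its
maximum at some $\tau\in(t_0,t_1]$. Since $w(\tau)\ge w(t_0)+k(\tau-t_0)>0$, the
vector $v=u(\tau)$ is nonzero. The function $g(t)=E(t)\inpr{v}{u(t)}/\norm{v}$ is
differentiable, and~\eqref{eq:pairing} gives $g\le w$, with equality at $\tau$.
Thus $g(t)-kt$ is also maximal at $\tau$. Because $\tau>t_0$, this forces
\[
  k\le\dot g(\tau)
  =\frac{E(\tau)}{\norm{v}}\Big(c(\tau)\norm{v}^2+\inpr{v}{\dot u(\tau)}\Big)\le0,
\]
a contradiction.
\end{proof}

\begin{theorem}[Contraction]\label{thm:main}
Let $\X$ be a real Hilbert space, or any real normed space with a pairing, and let
$c$ be a rate.
\begin{enumerate}
\item System~\eqref{eq:sys} is contractive with rate $c$ if it satisfies the
\emph{integral contractivity condition}
\begin{equation}\label{eq:icc}
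  \inpr{x-y}{F(t,x)-F(t,y)}\le-c(t)\norm{x-y}^2
  \qquad\text{for all }t\ge0,\ x,y\in\X .
\end{equation}
\item Condition~\eqref{eq:icc} holds if each $F(t,\cdot)$ is G\^ateaux
differentiable and $\mu(DF(t,x))\le-c(t)$ for all $t$ and $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma~\ref{lem:time} to the difference of two solutions. For (ii),
apply Lemma~\ref{lem:space} with $G=F(t,\cdot)$ and $v=x-y$.
\end{proof}

\begin{remark}[About the proof]\mbox{}
\begin{enumerate}
\item On a Hilbert space, Theorem~\ref{thm:main}
contains~\cite[Theorem~3.3]{CJB}, and the second paragraph of the proof of
Lemma~\ref{lem:time} is not needed. On a Banach space, (i) and (ii) together
contain~\cite[Theorem~3.1]{CJB}.
\item In Lemma~\ref{lem:space}, the operator $A$ is chosen before $h$. This is why
no limits are exchanged and no continuity of the derivative is required.
\end{enumerate}
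\end{remark}

\begin{theorem}[Time-invariant systems]\label{thm:ti}
Let $\X$ be a Banach space, let $F$ be time-invariant, and
let~\eqref{eq:sys} be contractive with a constant rate $c>0$. Then $F$ has exactly
one zero $x^*$, and every solution satisfies, for $t\ge t_0$,
\[
  \norm{x(t)-x^*}\le e^{-c(t-t_0)}\norm{x(t_0)-x^*},\qquad
  \norm{F(x(t))}\le e^{-c(t-t_0)}\norm{F(x(t_0))}.
\]
\end{theorem}

\begin{proof}
The argument is standard. Solutions are unique by~\eqref{eq:contr}, so the
time-$s$ maps satisfy $\phi_s\circ\phi_r=\phi_{s+r}$. By Banach's fixed point
theorem, $\phi_1$ has a unique fixed point $x^*$. Since $\phi_s$ commutes with
$\phi_1$, the point $\phi_s(x^*)$ is also fixed by $\phi_1$, and so equals $x^*$.
The solution from $x^*$ is therefore constant, and $F(x^*)=0$. Every zero of $F$
is fixed by $\phi_1$, which gives uniqueness.

The first estimate is~\eqref{eq:contr} with $y(t)=x^*$. For the second, take
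$y(t)=x(t+h)$ in~\eqref{eq:contr}, divide by $h$, and let $h\to0^+$.
\end{proof}

By Theorem~\ref{thm:main}, the contractivity assumption holds when $F$ is
differentiable with $\mu(DF(x))\le-c$ for all $x$. Hence both parts
of~\cite[Theorem~3.2]{CJB} follow.

\section{Semi- and partial contraction}
\label{sec:semi}

Let $\Y$ be a nonzero real normed space with a pairing. Let $\T:\X\to\Y$ and
$\T^\dagger:\Y\to\X$ be bounded linear operators with $\T\T^\dagger=I$, and write
$\norm{x}_\T=\norm{\T x}$.

This includes the setting of~\cite{CJB}, where $\X$ and $\Y$ are Hilbert spaces
and $\T$ is bounded and surjective. There $\T^\dagger$ is the Moore--Penrose
inverse, namely the inverse of $\T$ restricted to $\Ker(\T)^\perp$; it is bounded
by the open mapping theorem. The semi-measure $\mu_\T$ of~\cite{CJB} is defined
like $\mu$, with the operator norm replaced by
\[
  \norm{A}_{\T,\op}=\sup\big\{\norm{Ax}_\T/\norm{x}_\T:\
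  0\ne x\in\Ker(\T)^\perp\big\}.
\]
Substituting $x=\T^\dagger v$ gives
$\norm{I+hA}_{\T,\op}=\norm{I+h\T A\T^\dagger}_{\op}$. Thus
$\mu_\T(A)=\mu(\T A\T^\dagger)$, and we use the latter form.

\begin{definition}[Semi- and partial contraction]
System~\eqref{eq:sys} is \emph{semi-contractive} with rate $c$
if~\eqref{eq:contr} holds with $\norm{\cdot}_\T$ in place of $\norm{\cdot}$. It is
\emph{partially contractive} with rate $c$ if every solution satisfies
$\norm{x(t)}_\T\le e^{-\int_{t_0}^tc(s)\,ds}\norm{x(t_0)}_\T$ for $t\ge t_0$.
\end{definition}

\begin{theorem}[Integral conditions]\label{thm:int}
Let $\T$ be as above and let $c$ be a rate.
\begin{enumerate}
\item System~\eqref{eq:sys} is semi-contractive with rate $c$ if, for all $t,x,y$,
\begin{equation}\label{eq:isc}
  \inpr{\T(x-y)}{\T F(t,x)-\T F(t,y)}\le-c(t)\norm{x-y}_\T^2 .
\end{equation}
\item It is partially contractive with rate $c$, and $\Ker(\T)$ is positively
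invariant, if, for all $t,x$,
\begin{equation}\label{eq:ipc}
  \inpr{\T x}{\T F(t,x)}\le-c(t)\norm{x}_\T^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:time} in $\Y$ to $u(t)=\T(x(t)-y(t))$ for (i), and to
$u(t)=\T x(t)$ for (ii). In case (ii), the resulting bound shows that
$\T x(t_0)=0$ implies $\T x(t)=0$ for $t\ge t_0$.
\end{proof}

\begin{theorem}[Semi-measure conditions]\label{thm:diff}
Let $\T$ and $\T^\dagger$ be as above and let $c$ be a rate. Suppose that each
$F(t,\cdot)$ is G\^ateaux differentiable and that
$\mu(\T DF(t,x)\T^\dagger)\le-c(t)$ for all $t$ and $x$.
\begin{enumerate}
\item If every $DF(t,x)$ maps $\Ker(\T)$ into itself, then~\eqref{eq:isc} holds,
so the system is semi-contractive with rate $c$.
\item If $\Ker(\T)$ is positively invariant, then~\eqref{eq:ipc} holds, so the
system is partially contractive with rate $c$.
\end{enumerate}
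\end{theorem}

\begin{proof}
Fix $t,x,y$, and set $v=\T(x-y)$ and $p=x-\T^\dagger v$. Then $p-y\in\Ker(\T)$.
The map $G(\xi)=\T F(t,p+\T^\dagger\xi)$ on $\Y$ has derivative
$\T DF(t,p+\T^\dagger\xi)\T^\dagger$. Lemma~\ref{lem:space}, on the segment from
$0$ to $v$, gives
\begin{equation}\label{eq:slice}
  \inpr{v}{\T F(t,x)-\T F(t,p)}\le-c(t)\norm{v}^2 .
\end{equation}

For (i), the real function $\lambda\mapsto\inpr{v}{\T F(t,y+\lambda(p-y))}$ has
zero derivative, because $p-y\in\Ker(\T)$. We may therefore replace $p$ by $y$
in~\eqref{eq:slice}, which gives~\eqref{eq:isc}.

For (ii), take $y=0$, so that $p\in\Ker(\T)$. A solution starting from $p$ at time
$t$ stays in $\Ker(\T)$, so its initial velocity satisfies $\T F(t,p)=0$.
Then~\eqref{eq:slice} is~\eqref{eq:ipc}.
\end{proof}

\begin{remark}[About semi- and partial contraction]\mbox{}
\begin{enumerate}
\item Theorem~\ref{thm:diff}(ii) contains~\cite[Theorem~4.1]{CJB}, and
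Theorem~\ref{thm:int}(ii) contains~\cite[Theorem~4.2]{CJB}. Parts (i) of the two
theorems contain~\cite[Theorem~4.3]{CJB}.
\item In the Hilbert setting, $p$ is the point of $y+\Ker(\T)$ nearest to $x$. For
$y=0$, the map $G$ is the vector field of the auxiliary system
in~\cite{PS,CJB}, frozen at one instant. We use it only to
obtain~\eqref{eq:slice}, and never consider its solutions.
\end{enumerate}
\end{remark}

\section{Application to reaction-diffusion systems}
\label{sec:rd}

The lemmas concern a single map and a single curve, so they also apply to
equations whose right side is not defined on the whole space. We illustrate this
with the example of~\cite{CJB}. The result and the estimates are essentially
Arcak's~\cite{Arcak}.

Let $\Omega\subset\R^m$ be a bounded connected domain with smooth boundary, let
$f:\R^n\to\R^n$ be continuously differentiable, and let $\Gamma\in\R^{n\times n}$.
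Consider
\begin{equation}\label{eq:rd}
  \partial_tu=f(u)+\Gamma\nabla^2u\quad\text{in }\Omega,\qquad
  \partial_\nu u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\nu$ is the outward normal. We consider classical solutions: each
$u(t,\cdot)$ is of class $C^2$ on the closure of $\Omega$, and
$t\mapsto u(t,\cdot)$ is differentiable in $L^2(\Omega;\R^n)$ with derivative
given by~\eqref{eq:rd}. Write $\bar u$ for the spatial mean of $u$, and $\mu_2$ for
the operator measure of the Euclidean norm. Let $\lambda_2$ be the least positive
Neumann eigenvalue of $-\nabla^2$. Poincar\'e's inequality states that
$\int_\Omega|\nabla h|^2\ge\lambda_2\int_\Omega h^2$ for all $h\in H^1(\Omega)$ of
mean zero.

\begin{theorem}[Reaction-diffusion systems]\label{thm:rd}
Suppose that a symmetric positive definite matrix $P$ and a constant $c>0$ satisfy
\[
  P\Gamma+\Gamma^\top P\succeq0,\qquad
  \mu_2\big(P(Df(\xi)-\lambda_2\Gamma)\big)\le-c\quad\text{for all }\xi\in\R^n .
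\]
Set $\T u=P^{1/2}(u-\bar u)$. Then every classical solution of~\eqref{eq:rd}
satisfies
\[
  \norm{\T u(t)}_{L^2}\le e^{-ct/\lambda_{\max}(P)}\norm{\T u(0)}_{L^2}.
\]
In particular, the subspace of constant functions is invariant and attracts these
solutions exponentially. If $f$ is linear, the bound also holds for the difference
of two classical solutions.
\end{theorem}

\begin{proof}
Let $\tilde u=u-\bar u$ and $S=\frac12(P\Gamma+\Gamma^\top P)$. Green's identity,
followed by Poincar\'e's inequality for the components of $S^{1/2}\tilde u$, gives
\[
  \int_\Omega\tilde u^\top P\Gamma\nabla^2u
  =-\sum_{k=1}^m\int_\Omega|S^{1/2}\partial_k\tilde u|^2
  \le-\lambda_2\int_\Omega\tilde u^\top P\Gamma\tilde u .
\]
Let $G(\xi)=P(f(\xi)-\lambda_2\Gamma\xi)$. Since $\tilde u$ is orthogonal to
constants, Lemma~\ref{lem:space}, applied in $\R^n$ at each point of $\Omega$,
yields
\[
  \inpr{\T u}{\T\partial_tu}=\int_\Omega\tilde u^\top P\,\partial_tu
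  \le\int_\Omega\tilde u^\top\big(G(u)-G(\bar u)\big)
  \le-c\int_\Omega|\tilde u|^2
  \le-\frac{c}{\lambda_{\max}(P)}\norm{\T u}_{L^2}^2 .
\]
Lemma~\ref{lem:time} gives the bound. For linear $f$, a difference of solutions is
again a solution.
\end{proof}

\begin{remark}[About the hypotheses]
Theorem~\ref{thm:rd} differs from the printed form of~\cite[Theorem~5.1]{CJB}. The
bound on $Df$ is imposed on $\R^n$ rather than on $\Omega$, and the factor $t$ is
restored in the exponent. Also, $\mu_2(P\Gamma)\ge0$ is replaced by
$P\Gamma+\Gamma^\top P\succeq0$, which is what the proof in~\cite{CJB} uses. The
weaker condition is insufficient, even for entrywise nonnegative $\Gamma$. Take
$\Omega=(0,\pi)$, $P=I$, $f(u)=-2u$ and
$\Gamma=\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$. Then
$\lambda_2=1$, $\mu_2(\Gamma)=3$ and $\mu_2(-2I-\Gamma)=-1$, yet
$u=e^{2t}\cos(2x)\,(1,-1)^\top$ is a growing solution of mean zero.
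\end{remark}

\section{Conclusion}
\label{sec:concl}

The abstract criteria of~\cite{CJB} follow from two scalar facts. The mean value
theorem on a segment converts a bound on the operator measure into a one-sided
Lipschitz inequality. Monotonicity along a trajectory converts that inequality
into an exponential estimate. For a seminorm whose defining operator has a bounded
right inverse, the only further step is to run the segment from the projected
point $p$ to $x$.

\begin{thebibliography}{99}

\bibitem{AS} Z.~Aminzare and E.~D. Sontag. Logarithmic Lipschitz norms and
diffusion-induced instability. \emph{Nonlinear Analysis}, 83:31--49, 2013.

\bibitem{Arcak} M.~Arcak. Certifying spatially uniform behavior in
reaction-diffusion PDE and compartmental ODE systems. \emph{Automatica},
47:1219--1229, 2011.

\bibitem{CJB} P.~Cisneros-Velarde, S.~Jafarpour, and F.~Bullo. Contraction theory
for dynamical systems on Hilbert spaces. arXiv:2010.01219, 2020.

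\bibitem{DJB} A.~Davydov, S.~Jafarpour, and F.~Bullo. Non-Euclidean contraction
theory for robust nonlinear stability. arXiv:2103.12263, 2021.

\bibitem{JCB} S.~Jafarpour, P.~Cisneros-Velarde, and F.~Bullo. Weak and
semi-contraction for network systems and diffusively-coupled oscillators.
arXiv:2005.09774, 2020.

\bibitem{Kato} T.~Kato. Nonlinear semigroups and evolution equations.
\emph{Journal of the Mathematical Society of Japan}, 19:508--520, 1967.

\bibitem{LL} G.~E. Ladas and V.~Lakshmikantham. \emph{Differential Equations in
Abstract Spaces}. Academic Press, 1972.

\bibitem{LS} W.~Lohmiller and J.-J.~E. Slotine. On contraction analysis for
non-linear systems. \emph{Automatica}, 34:683--696, 1998.

\bibitem{Lumer} G.~Lumer. Semi-inner-product spaces. \emph{Transactions of the
American Mathematical Society}, 100:29--43, 1961.

\bibitem{PPWN} A.~Pavlov, A.~Pogromsky, N.~van de Wouw, and H.~Nijmeijer.
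Convergent dynamics, a tribute to Boris Pavlovich Demidovich. \emph{Systems \&
Control Letters}, 52:257--261, 2004.

\bibitem{PS} Q.-C. Pham and J.-J. Slotine. Stable concurrent synchronization in
dynamic system networks. \emph{Neural Networks}, 20:62--77, 2007.

\bibitem{SS1} A.~Srinivasan and J.-J. Slotine. Contracting dynamical systems in
Banach spaces. arXiv:2112.13541.

\bibitem{SS2} A.~Srinivasan and J.-J. Slotine. Contracting differential equations
in weighted Banach spaces. arXiv:2204.05516, 2022.

\end{thebibliography}
\end{document}
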